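# THE COMPLEXITY OF THE INVARIANT CAPITAL STOCK PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An invariant capital stock, in the sense of Hansen and Koopmans, is a steady state of a discounted optimal growth model. Although the model is a concave program, its steady states have been computed by fixed point algorithms, by Lemke's algorithm, and by Newton's method for generalized equations.

Fix any rational discount factor in $(0,1)$. For linear utility, we classify the complexity of computing an exact invariant stock and its prices by the number of capital goods, the number of resources, and the presence of joint production. Polynomial time suffices for one capital good, for bounded numbers of both goods and resources, and for at most two resources without joint production. Every other case is PPAD-complete. In particular, two capital goods, or three resources, give hardness even without joint production.

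When the number $m$ of goods is unrestricted, it is PPAD-hard to find a stock whose maintenance loses at most a fraction $m^{-\gamma}$ of the attainable utility, for each fixed $\gamma>0$. For strictly concave quadratic utility on a box, we find the exact condition number at which the problem passes from polynomial time to PPAD-completeness.

**AMS Subject Classifications:** 90C33, 91B62, 68Q17

**Key Words:** Generalized Equations, Complementarity, Optimal Growth, PPAD

## Significance and Explanation

The study of a growth model usually begins with its steady state, which is expected to be simpler than an optimal path. Computationally, the reverse can be true. In a linear model with a fixed discount factor, a nearly optimal path is found by solving one linear program. We show that finding a steady state is as hard as finding a Nash equilibrium of a game, although there is only one decision maker.

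Economists avoid difficulties with steady states by assuming a single capital good, or a single resource and no joint production, or enough curvature relative to the interest rate. We determine how far each of these assumptions can be relaxed before the computation becomes hard.

---

**1. Introduction.** Hansen and Koopmans [12] asked for a capital stock which a planner, maximizing discounted utility, would choose to keep unchanged. Without discounting, such a stock is given by one concave program. With discounting they used a fixed point algorithm. Dantzig and Manne [8] treated the linear model by Lemke's algorithm, and it became a standard application of linear complementarity [7]. Josephy [13] wrote the problem as a generalized equation and solved it by Newton's method, with a few Lemke pivots in each step.

This work leaves open whether fixed point and complementarity methods are really needed, or whether the concavity of the model leads to an efficient algorithm. To our knowledge the complexity of the problem has not been determined. We show that it is complete for PPAD, the class whose complete problems include finding a Nash equilibrium of a bimatrix game. We also locate the boundary of the polynomial cases.

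Several earlier results are close to ours. The dynamic nonsubstitution theorem (see Mirrlees [16]) determines prices when there is one resource and no joint production. Rockafellar [17] and Cass and Shell [6] obtain stability when curvature outweighs discounting, and the positive half of Theorem 5 is a condition of that kind. Boldrin and Montrucchio [5] realize arbitrary smooth maps as optimal policies, using nonlinear utility and a discount factor that depends on the map. Our economies have explicit linear or quadratic data and a prescribed discount factor.

In complexity theory, PPAD-hardness is known for markets with many agents and production [11], and a sharp transition has been found for performative prediction [2]. The nearest analogue is the theory of bimatrix games of low rank. Rank one is solved by bisection [1]. Rank three is hard by a theorem of Mehta [15], and rank two is also hard (see [3, Section 6.2], where this is credited to Chen et al.). We use Mehta's two-dimensional fixed point problem and her idea of evaluating a circuit by a linear program. Our reductions must also respect the sign structure of a production model, in which discounting is the only departure from linear programming duality.

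Section 2 defines the problem and states the classification. The polynomial cases are proved in section 3. Section 4 gives two normal forms for circuits, from which the hard cases are derived in section 5. Approximate invariance and convergent programs are treated in section 6. Section 7 concerns curvature and Newton's method. Results taken from the literature are collected in the appendix.

**2. Invariant Capital Stocks.** Throughout, $\alpha\in(0,1)$ is a fixed rational number, and all data are rational and written in binary. Vector inequalities are componentwise.

**Definition 1.** An *economy* with $m$ capital goods, $k$ resources and $n$ activities consists of nonnegative matrices $A,B\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{k\times n}$, a vector $w>0$, and a concave utility $v$ on
$$X=\{x\ge0\mid Cx\le w\}.$$
We require that no column of $C$ vanish, and that $(\alpha B-A)x>0$ for some $x\ge0$. The latter condition is called *productivity*.

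The economy is *linear* if $v(x)=v\cdot x$ with $v\ge0$. A linear economy has *no joint production* if each column of $B$, with the corresponding entry of $v$ appended, has at most one positive entry.

Activity levels $x$ use the goods $Ax$ and the resources $Cx$, and leave the goods $Bx$ for the next period.

**Definition 2.** A *program* from a stock $z\ge0$ is a sequence $x_t\in X$ with $Ax_0\le z$ and $Ax_{t+1}\le Bx_t$. Let $V(z)$ be the maximum of $(1-\alpha)\sum_t\alpha^tv(x_t)$ over these programs, and let
$$U(z)=\max\{v(x)\mid x\in X,\ Ax\le z\le Bx\},$$
with $\max\emptyset=-\infty$. The stock $z$ is *invariant* if $U(z)=V(z)$. The economy is *self-starting* if some program from $0$ has $Bx_t>0$ for some $t$.

In a linear economy, a program within $\varepsilon$ of optimal is found in polynomial time by truncating the horizon after $O(\log(\max_Xv/\varepsilon))$ periods.

**Definition 3.** The *invariant capital stock problem*, in the form used in [13], is the generalized equation
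$$0\in\begin{bmatrix}-\nabla v(x)+(A-\alpha B)^Tq+C^Tr\\ (B-A)x\\ w-Cx\end{bmatrix}+N_{\mathbb R_+^{n+m+k}}(x,q,r),\tag{1}$$
where $N$ denotes the normal cone.

The vectors $q$ and $r$ are prices of goods and resources. In a linear economy, activity $j$ has revenue $v_j+\alpha q\cdot B_j$ and cost $q\cdot A_j+r\cdot C_j$. Then (1) says that no activity is profitable, operated activities break even, nothing is overdrawn, and anything in surplus has price zero.

**Example 1.** Suppose an operated activity stores one unit of a resource for one period, turning it into a capital good. Then $\alpha q=r$. One fresh unit and $\alpha$ stored units have the same cost, but they draw different amounts of the resource. A planner who is indifferent between them therefore still affects whether the resource constraint holds. Both reductions in section 5 use this fact.

**Lemma 1.** *For a linear economy, (1) has a solution, and finding one is in PPAD. If $v\ne0$, every solution has $r\ne0$.*

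*Proof.* By linear programming, find $\hat x>0$ with $(\alpha B-A)\hat x>0$ and $w-C\hat x>0$. Let $\beta$ be the least component of these two vectors. Choose $R$ with $X\subset[0,R)^n$, and put $R'=1+R\|v\|_1/\beta$.

Replace the orthant in (1) by the box $[0,R]^n\times[0,R']^{m+k}$. The solutions of the new problem are the fixed points of an affine map followed by projection onto the box. Lemma A.1 applies to this map, so it suffices to show that the upper bounds are inactive.

At a solution, $q\cdot(B-A)x\le0$ and $r\cdot(w-Cx)\le0$. Also, $x$ maximizes
$$L(x')=v\cdot x'+q\cdot(\alpha B-A)x'+r\cdot(w-Cx')$$
on $[0,R]^n$. Hence
$$\beta(\|q\|_1+\|r\|_1)\le L(\hat x)\le L(x)\le v\cdot x\le R\|v\|_1.\tag{2}$$
All prices are thus less than $R'$. It follows that $Cx\le w$, and so all components of $x$ are less than $R$.

Finally, $r=0$ in (1) would give $v\cdot\hat x\le q\cdot(A-\alpha B)\hat x\le0$, so that $v=0$. ∎

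The next lemma shows that our hardness results do not depend on asking for prices.

**Lemma 2.** *In a linear economy, if $(x,q,r)$ solves (1) and $Ax\le z\le Bx$, then $z$ is invariant. If the economy is self-starting, every invariant stock arises in this way, and a solution of (1) can be computed from any rational invariant stock in polynomial time.*

*Proof.* Let $(x,q,r)$ solve (1). Every program from $z$ satisfies $v\cdot x_t\le q\cdot(A-\alpha B)x_t+r\cdot w$. Summing gives
$$V(z)\le(1-\alpha)q\cdot z+r\cdot w=v\cdot x\le U(z).$$

Conversely, let $z$ be invariant and let $x$ attain $U(z)$. Put $I=\{i\mid(Ax)_i=(Bx)_i\}$, and consider the linear program
$$\max\{v\cdot\Delta\mid x+\Delta\in X,\ ((\alpha B-A)\Delta)_i\ge0\text{ for }i\in I\}.$$
If $\Delta=0$ is optimal, its multipliers complete $x$ to a solution of (1). Both $x$ and the multipliers are found by linear programming. Suppose, then, that some feasible $\Delta$ has $v\cdot\Delta>0$.

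Since the economy is self-starting and productive, there are a program $\hat x_t$ from $0$ and a time $\tau\geq 0$ such that $\sigma_t=B\hat x_t-A\hat x_{t+1}$ is a fixed positive vector for $t\ge\tau$. Put $\hat x_t=0$ for $t<0$, so that $\sigma_t\ge0$ for all $t$. For parameters $K,T,\varepsilon>0$, with $T$ an integer, define:

- $\varepsilon_t=\varepsilon\alpha^{-t}$ for $\tau<t\le\tau+T$, and $\varepsilon_t=0$ otherwise;
- $\eta=K\varepsilon$;
- $\eta_t=\eta\alpha^{-T}$ for $t\ge T$, and $\eta_t=0$ otherwise.

Let
$$x_t=(1-\eta-\eta_t)x+\varepsilon_t\Delta+\eta\hat x_t+\eta_t\hat x_{t-T}.$$
Then $Ax_0\le z$. In the components belonging to $I$,
$$Bx_t-Ax_{t+1}\ge(\varepsilon_tB-\varepsilon_{t+1}A)\Delta+\eta(\sigma_t+\alpha^{-T}\sigma_{t-T}).$$
The first term on the right can be negative only at $t=\tau$ and $t=\tau+T$, where it is $O(\varepsilon)$ and $O(\varepsilon\alpha^{-T})$ respectively. Some $K$, independent of $T$ and $\varepsilon$, therefore makes the right side nonnegative. For fixed $T$ and small $\varepsilon$, the other components are positive and $x_t\in X$. Thus $(x_t)$ is a program, and
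$$\sum_t\alpha^tv\cdot(x_t-x)\ge\varepsilon\Big(T\,v\cdot\Delta-\frac{2K\,v\cdot x}{1-\alpha}\Big).$$
This is positive for large $T$, which contradicts invariance. ∎

We can now state the classification.

**Theorem 1.** *Fix $m_0,k_0\in\{1,2,\dots,\infty\}$. Consider solving (1) exactly for linear economies with $m\le m_0$ and $k\le k_0$.*

*(a) If joint production is allowed, the problem is solvable in polynomial time when $m_0=1$ or both bounds are finite. Otherwise it is PPAD-complete.*

*(b) Without joint production, it is solvable in polynomial time when $m_0=1$, or $k_0\le2$, or both bounds are finite. Otherwise it is PPAD-complete.*

*In each hard case, it is already PPAD-hard to find a rational invariant stock, without prices, for a self-starting economy.*

**3. The Polynomial Cases.** Two of the algorithms use exact bisection.

**Lemma 3.** *Let $I(t)$, $a\le t\le b$, be nonempty compact intervals, computable in polynomial time for rational $t$. Suppose there is a finite set $S\subset[a,b]$, containing $a$ and $b$, of rationals with denominators at most $2^\ell$, with the following property. Between consecutive points of $S$, the interval $I$ is constant and is contained in its values at those two points. Then, in time polynomial in $\ell$ and the data, one can find $t$ such that*
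$$0\in I(t),\quad\text{or}\quad t=a\text{ and }\max I(a)\ge0,\quad\text{or}\quad t=b\text{ and }\min I(b)\le0.$$

*Proof.* If the last two alternatives fail, then $I(a)<0<I(b)$. Bisect until $0\in I(t)$, or until $I(t_-)<0<I(t_+)$ with $t_+-t_-<2^{-2\ell}$. In the latter case $[t_-,t_+]$ contains a point $t$ of $S$. It is the only rational there with denominator at most $2^\ell$, and continued fractions find it. The interval $I(t)$ contains $I(t_-)$ and $I(t_+)$, and hence $0$. ∎

*One capital good.* For $0\le q\le R'$, let $X(q)$ be the face of $X$ maximizing $v\cdot x+q(\alpha B-A)x$, and put $I(q)=(B-A)X(q)$. Lemma 3 applies, with $S$ consisting of the endpoints and the prices at which the objective values of two vertices cross. The estimate (2), with $X$ in place of the box and $r=0$, shows that $I(R')>0$. So one of the first two alternatives holds. The corresponding $x\in X(q)$, with the multipliers $r$ of $Cx\le w$, solves (1).

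*Bounded numbers of goods and resources.* By Carathéodory's theorem, the support of a solution $x$ can be reduced to at most $m+k$ activities without changing $(B-A)x$ or $Cx$. The prices remain valid. Enumerate these supports together with the supports of $(q,r)$. For each choice, (1) becomes a system of linear equations and inequalities.

*Two resources and no joint production.* We may assume $v\ne0$, since otherwise $0$ solves (1). Rescaling, and duplicating the resource if $k=1$, we may take $w=(1,1)$. Put $r(\theta)=(\theta,1-\theta)$ for $0\le\theta\le1$, and consider
$$\min\{r(\theta)\cdot Cx\mid x\ge0,\ (\alpha B-A)x\ge\mathbf 1,\ v\cdot x\ge1\}.\tag{3}$$
This is a Leontief substitution system [19]. It is feasible by productivity.

Each of the $m+1$ rows needs an operated activity with a positive entry in that row, and each column has at most one positive entry. Thus every basic feasible solution operates exactly $m+1$ activities and is nondegenerate. The dual solution $(q,\mu)\ge0$ is therefore unique. It satisfies
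$$\mu v\le(A-\alpha B)^Tq+C^Tr(\theta).$$
Let $J(\theta)$ be the set of activities at which equality holds, and put
$$Y(\theta)=\{x\ge0\mid\operatorname{supp}x\subseteq J(\theta),\ (B-A)x=0,\ (Cx)_1+(Cx)_2=1\}.$$

This polytope is nonempty. Indeed, an optimal basis of (3), suitably ordered, has nonpositive off-diagonal entries and maps a positive vector to a positive vector. Both properties persist when $\alpha$ is replaced by $1$. The resulting matrix has a nonnegative inverse by Lemma A.2(a), and a positive multiple of the last column of that inverse lies in $Y(\theta)$.

Apply Lemma 3 to
$$I(\theta)=\{(Cx)_2-(Cx)_1\mid x\in Y(\theta)\}.$$
Here $S$ consists of $0$, $1$, and the isolated zeros of the reduced costs of all bases. Between consecutive points of $S$, one basis stays optimal and $J$ is constant; at the ends $J$ can only grow.

We obtain $\theta$ and $x\in Y(\theta)$ such that every resource with a positive price is among the most heavily used. In particular $r(\theta)\cdot Cx\ge\frac12$, so
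$$\mu\,v\cdot x=(1-\alpha)q\cdot Bx+r(\theta)\cdot Cx>0.$$
Hence $\mu>0$, and $(x/\|Cx\|_\infty,\ q/\mu,\ r(\theta)/\mu)$ solves (1).

**4. Linear Circuits.** A *linear circuit* computes a function of real inputs using rational constants, addition, multiplication by rational constants, and minimum. Maximum is available by negation. We show how to evaluate a circuit first with quantities and then with prices. The first construction is a version, with nonnegative data, of the one in [15].

**Lemma 4.** *From a linear circuit for $G:[0,1]^m\to[0,1]^m$, one can construct in polynomial time a polytope $P=\{\xi\in\mathbb R^N_+\mid H\xi\le b\}$, with $N\ge 2m$, $H\ge0$ and $b>0$, and weights $c_1\ge\dots\ge c_N>0$, such that the following hold.*

*(a) The first $m$ coordinates of points of $P$ range over $[0,1]^m$. Among the points whose first coordinates are $s$, the function $c\cdot\xi$ has a unique maximizer $\xi(s)$. Its last $m$ coordinates are $G(s)$.*

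*(b) The function $\Phi(s)=c\cdot\xi(s)$ is concave and piecewise linear. Its difference quotients in $s_j$ lie in $[c_j/2,\,3c_j/2]$.*

*Proof.* On the cube, all gate values are bounded by a number of polynomial bit length. Rescale the internal gates affinely into $[0,1]$, and append $m$ gates that recover the outputs. Each gate is now the minimum of two affine functions of earlier variables.

Insert a gate $\bar\xi=1-\xi$ for each variable that is used later, and replace every term $a\xi$ with $a>0$ by $a-a\bar\xi$. The circuit takes the form $\xi_j=s_j$ for $j\le m$ and
$$\xi_i=\varphi_i(\xi):=\min\{b_i-\lambda_i(\xi),\ b_i'-\lambda_i'(\xi)\},\qquad m<i\le N.$$
Here $\lambda_i,\lambda_i'$ are linear forms in $\xi_1,\dots,\xi_{i-1}$ with nonnegative coefficients. The constants $b_i,b_i'$ are nonnegative. A zero constant is made positive by adding $1-\xi_1-\bar\xi_1$ to its affine function. Define $P$ by $\xi\ge0$, by $\xi_j\le1$ for $j\le m$, and by $\xi_i\le\varphi_i(\xi)$ for $i>m$. Let $\xi(s)\in P$ be the vector of true circuit values.

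Let $\Gamma\ge1$ bound all coefficients of the forms. Put $c_i=(1+3\Gamma)^{N-i}$ and $\|e\|_c=\sum c_i|e_i|$, and set $\varphi_j=0$ for $j\le m$. Since $\Gamma\sum_{i>l}c_i\le c_l/3$,
$$\|\varphi(\xi')-\varphi(\xi)\|_c\le\tfrac13\|\xi'-\xi\|_c.$$
Suppose that $d=(\xi'-\varphi(\xi'))-(\xi-\varphi(\xi))\ge0$. Then $\|\xi'-\xi\|_c\le\frac32c\cdot d$, and therefore
$$\tfrac12\,c\cdot d\le c\cdot(\xi'-\xi)\le\tfrac32\,c\cdot d.\tag{4}$$

For (a), apply (4) to $\xi'=\xi(s)$ and any $\xi\in P$ with first coordinates $s$. In this case $d=0$ only if $\xi=\xi(s)$. For the difference quotients, apply (4) to $\xi(s+te_j)$ and $\xi(s)$. Finally, $\Phi$ is the value function of a linear program with $s$ on the right side, so it is concave and piecewise linear. ∎

For $r\in\mathbb R^3_+$, write $|r|=r_1+r_2+r_3$. Let $\Sigma$ be the simplex $|r|=1$.

**Lemma 5.** *From a linear circuit for $G:\Sigma\to\Sigma$, one can construct in polynomial time functions*
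$$p_l(r)=r_l\quad(l\le3),\qquad p_i(r)=|r|+\min\{\lambda_i(p(r)),\lambda_i'(p(r))\}\quad(3<i\le N),$$
*where $\lambda_i,\lambda_i'$ are linear forms in $p_1,\dots,p_{i-1}$ with nonnegative coefficients, together with linear forms in $p$ that equal the components of $G$ on $\Sigma$.*

*Proof.* We express each gate as a linear form in $p$. A constant $a$ is $a|r|$. Inputs, sums and multiples need no new function. For the minimum of forms $\lambda$ and $\lambda'$, let $\nu$ be the least nonnegative form for which $\lambda+\nu$ and $\lambda'+\nu$ have nonnegative coefficients. Introduce
$$p_i=|r|+\min\{\lambda+\nu,\lambda'+\nu\}.$$
The required minimum is $p_i-|r|-\nu$. All coefficients have polynomial bit length. ∎

**5. The Hard Cases.** Theorem 2 realizes the fixed points of a circuit as the invariant stocks of an economy, with one capital good for each input. The goods are merely stored resources. Theorem 3 encodes the fixed point in the relative prices of three resources. By Lemma A.1, both give PPAD-hardness.

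**Theorem 2.** *From a linear circuit for $G:[0,1]^m\to[0,1]^m$, one can construct in polynomial time a self-starting linear economy, with $m$ capital goods and no joint production, whose set of invariant stocks is exactly*
$$\{\alpha s\mid G(s)=s\}.$$

*Proof.* Take $P$ and $c$ from Lemma 4. Write $s$ and $g$ for the first and last $m$ coordinates of $\xi$. The activities are $\xi\in\mathbb R^N_+$ and $\bar g,y\in\mathbb R^m_+$. The resource constraints are
$$\xi\in P,\qquad g+\bar g\le\mathbf 1,\tag{5}$$
$$(1-\alpha)s+\bar g+y\le\mathbf 1.\tag{6}$$
Activity $y_j$ yields one unit of good $j$, and activity $g_j$ uses $\alpha$ units of it. No other activity involves capital goods. The utility is
$$c\cdot\xi+M\sum_j(g_j+\bar g_j),\qquad M=\frac{2c_1}{1-\alpha}.$$
There is no joint production. The activities $y$ make the economy productive and self-starting.

Consider a solution of (1), and let $r_j$ denote the prices of the constraints (6). We have $\alpha q_j\le r_j$, with equality if $y_j>0$. If $y_j=0$, then $g_j=0$, and raising $q_j$ to $r_j/\alpha$ preserves (1). So we may assume $\alpha q=r$. Then $(\xi,\bar g)$ maximizes
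$$c\cdot\xi-(1-\alpha)r\cdot s+\sum_j(M-r_j)(g_j+\bar g_j)\tag{7}$$
over the nonnegative solutions of (5). Moreover,
$$(1-\alpha)s_j+\bar g_j+\alpha g_j\le1,\quad\text{with equality if }r_j>0.\tag{8}$$

We first show that $g+\bar g=\mathbf 1$. If $r_j<M$, the $j$th equation follows from (7). If $r_j\ge M$, the coefficient of $s_j$ in (7) is negative. Lowering a coordinate preserves (5), so $s_j=0$. Now (8) gives $\bar g_j+\alpha g_j=1$, and with (5) this yields $g_j+\bar g_j=1$.

Compare the solution with the points $(\xi(s'),\mathbf 1-G(s'))$, at which the last sum in (7) has the same value. By Lemma 4(a), $\xi=\xi(s)$ and $g=G(s)$. Also $s$ maximizes $\Phi(s')-(1-\alpha)r\cdot s'$ on the cube.

Relation (8) now reads $s_j\le G_j(s)$, with equality if $r_j>0$. If $r_j=0$, Lemma 4(b) gives $s_j=1$, and equality holds again. Thus $G(s)=s$. Finally, (6) gives $y\le\alpha s=\alpha g\le y$. The input and the output of goods both equal $\alpha s$.

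Conversely, let $G(s)=s$. Choose $r$ so that $(1-\alpha)r$ is the gradient of $\Phi$ on a full-dimensional linear piece containing $s$. This is a supergradient of $\Phi$, and $0<r_j<M$ by Lemma 4(b). Hence $(\xi(s),\mathbf 1-s)$ maximizes (7). With $y=\alpha s$, $q=r/\alpha$, and the multipliers of (5), it solves (1). Lemma 2 completes the proof. ∎

**Theorem 3.** *Solving (1) is PPAD-hard for each of the following classes of self-starting linear economies:*

*(a) those with three resources and no joint production;*

*(b) those with one resource in which only one activity has more than one output.*

*Proof of (a).* The square embeds affinely in $\Sigma$, and there is a piecewise linear retraction of $\Sigma$ onto it. By Lemma A.1, it is therefore PPAD-hard to find a fixed point of a linear circuit $G:\Sigma\to\Sigma$. Take the functions $p_i$ of Lemma 5, and define numbers
$$\bar p_l=1\quad(l\le3),\qquad\bar p_i=3+\max\{\lambda_i(\bar p),\lambda_i'(\bar p)\}\quad(i>3).$$

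The three functions $s_l-G_l(s)$ are linear forms in $p(s)$. Add a common form to make their coefficients nonnegative, and multiply by a small $\varepsilon>0$. This gives nonnegative forms $f_1,f_2,f_3$ with
$$f_l(\bar p)<\frac{1-\alpha}3,\qquad f_l(p(s))=f_0(s)+\varepsilon\,(s_l-G_l(s))\quad(s\in\Sigma),\tag{9}$$
where $f_0$ does not depend on $l$.

The economy has three resources, each with supply $1$. Its goods are *circuit goods* $4,\dots,N$ and three *stored goods*. We read a nonnegative form in $p$ as a bundle: its first three coefficients are amounts of resources, and the others are amounts of circuit goods. Every activity uses one unit of each resource, in addition to the inputs listed here.

- For each $i>3$, two activities use the bundles $\lambda_i$ and $\lambda_i'$ respectively. Each yields $1/\alpha$ units of good $i$.
- Storage activity $l$ uses one more unit of resource $l$. It yields one unit of stored good $l$.
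- Consumption activity $l$ uses one more unit of resource $l$, the bundle $f_l$, and $\alpha$ units of each of the other two stored goods. It yields one unit of utility.

There is no joint production. Since production is acyclic, the economy is productive and self-starting.

Take a solution of (1). By Lemma 1, $r\ne0$. Put $s=r/|r|$.

We first examine prices. Induction on $i$ gives $q_i\le p_i(r)$. Equality holds if good $i$ is produced, because every good used by an operated activity is itself produced. Similarly, the price of stored good $l$ is at most $(|r|+r_l)/\alpha$, with equality if it is produced. Produced goods thus have positive prices, and no good is in surplus. For consumption activity $l$ we obtain
$$1\le4|r|+f_l(p(r)),$$
with equality if its level $X_l$ is positive. By (9) and homogeneity, $X_l>0$ implies that $l$ minimizes $s_l-G_l(s)$. These three numbers sum to zero. Hence
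$$X_l>0\ \Longrightarrow\ s_l\le G_l(s).\tag{10}$$

We next examine quantities. Let $\bar X=X_1+X_2+X_3$. Storage activity $l$ has level $\alpha(\bar X-X_l)$. The total use of resource $l$ is therefore
$$(1+3\alpha)\bar X+(1-\alpha)X_l+u_l,\tag{11}$$
where $u_l\ge0$ is the amount used by the circuit activities and in the bundles $f$.

When resources and circuit goods are valued at $\bar p$, the input of each circuit activity is worth no more than its output. Summing, and using the absence of surpluses, gives
$$u_1+u_2+u_3\le\sum_lX_lf_l(\bar p).\tag{12}$$

Suppose $r_l>0$. Then (11) equals $1$, so $\bar X>0$ by (12). No other resource is used more heavily, so
$$(1-\alpha)X_l+u_l\ge(1-\alpha)\bar X/3.$$
By (9) and (12), $u_l<(1-\alpha)\bar X/3$. Hence $X_l>0$, and (10) gives $s_l\le G_l(s)$. This inequality is trivial when $r_l=0$. Both $s$ and $G(s)$ lie in $\Sigma$, so $G(s)=s$.

*Proof of (b).* In the economy just constructed, all entries of $C$ are positive. Choose $\eta>0$ with $C_j-\eta w>0$ for every $j$.

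Turn the three resources into capital goods, and introduce a single resource, labor, with supply $1$. In place of $C_j$, activity $j$ now uses $C_j-\eta w$ of the new goods and $\eta/\alpha$ units of labor. One new activity, with level $h$, uses one unit of labor and yields the bundle $w$ of new goods. The new economy is productive and self-starting.

Take a solution, with prices $r$ for the new goods and $r_0$ for labor. By Lemma 1, $r_0>0$, so some activity is operated. Every old activity needs the new goods. Hence $h>0$, and $r_0=\alpha\,r\cdot w$. The new goods and labor used by activity $j$ thus cost
$$r\cdot(C_j-\eta w)+\eta r_0/\alpha=r\cdot C_j,$$
as in the old economy. The constraints on the new goods say that $Cx\le(h+\eta\|x\|_1)w$, with equality where $r$ is positive. Dividing $x$ by $h+\eta\|x\|_1$ gives a solution for the old economy. ∎

*Proof of Theorem 1.* Membership in PPAD is Lemma 1, and the polynomial cases were proved in section 3. Each remaining case contains the economies of Theorem 2 with $m=2$, or those of Theorem 3(a) or 3(b). The statement without prices follows from Lemma 2. ∎

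**6. Approximate Invariance and Convergent Programs.** The preceding reductions concern exact solutions, and their coefficients differ by exponential factors. With many goods, neither feature is needed. We show that a projected affine iteration with a small step is the optimal policy of a linear economy. Penalizing departures from a prescribed policy is the idea of Boldrin and Montrucchio [5].

In this section $\|\cdot\|$ is the $\ell_1$ norm, and $\Pi$ truncates each coordinate to $[0,1]$.

**Lemma 6.** *Let $D:\mathbb R^m\to\mathbb R^m$ be affine. Let $L\ge1$ bound its Lipschitz constant and each $|D_j|$ on $[0,1]^m$, and put $\delta=(1-\alpha)/(2L)$. One can construct in polynomial time a self-starting linear economy without joint production, with $m$ goods, $5m$ activities, $4m$ resources, and coefficients bounded in terms of $\alpha$ alone, such that the following hold.*

*(a) All outputs $Bx$ lie in $[0,1]^m$, and $V\le(6+2/\alpha)m$.*

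*(b) In every optimal program from $z_0\in[0,1]^m$, the stocks $z_{t+1}=Bx_t$ satisfy $z_{t+1}=\Pi(z_t+\delta D(z_t))$.*

*(c) For $z\in[0,1]^m$,*
$$V(z)-U(z)\ge\tfrac{1-\alpha}2\,\|z-\Pi(z+\delta D(z))\|.$$

*Proof.* Put $h(z)=z+\delta D(z)$. The activities are $a,\bar a,y,\bar y,e\in\mathbb R^m_+$. Activity $a_j$ uses one unit of good $j$, and $y_j$ yields one unit. The resource constraints are $a+\bar a\le\mathbf 1$, $y+\bar y\le\mathbf 1$, and
$$e_j+y_j-h_j(a)\le2,\qquad e_j-y_j+h_j(a)\le2.$$
In the last two, each term $-\beta a_i$ or $-\beta y_j$ with $\beta>0$ is replaced by $\beta(\bar a_i-1)$ or $\beta(\bar y_j-1)$, and constants are moved to the right. The right sides are positive, since $|y_j-h_j(a)|\le\frac32$ on the cube. The utility is
$$\sum_j\big[(2+2/\alpha)a_j+2\bar a_j+2\bar y_j+e_j\big].$$

Fix $a$ and $y$. Lowering $\bar a_i$ below $1-a_i$, or $\bar y_j$ below $1-y_j$, loses $2$ per unit and allows $\sum e_j$ to rise by at most $\frac32$ per unit. The best utility is therefore
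$$u(a,y)=6m+\frac2\alpha\sum_j(a_j-\alpha y_j)-\|y-h(a)\|.$$
This proves (a). The function $u$ is strictly increasing in $a$ and strictly decreasing in $y$. Hence $U(z)=u(z,z)$ on the cube, and optimal programs have $a_t=z_t$.

The linear terms of $u$ telescope along such a program. An optimal program thus minimizes $\sum_t\alpha^t\|z_{t+1}-h(z_t)\|$. If $W(z_0)$ denotes the minimum, then
$$V(z)-U(z)=\|z-h(z)\|-(1-\alpha)W(z),\tag{13}$$
$$W(z)=\min_{y\in[0,1]^m}\big\{\|y-h(z)\|+\alpha W(y)\big\}.\tag{14}$$

By (14), $W$ has Lipschitz constant at most $1+\delta L$, and $\alpha(1+\delta L)\le(1+\alpha)/2$. Let $z'=\Pi(h(z))$. For $y$ in the cube, $\|y-h(z)\|=\|y-z'\|+\|z'-h(z)\|$. Consequently
$$\|y-h(z)\|+\alpha W(y)\ge\|z'-h(z)\|+\alpha W(z')+\tfrac{1-\alpha}2\|y-z'\|.$$
So $z'$ is the unique minimizer in (14), which proves (b). Taking $y=z$ and using (13) proves (c). ∎

The second part of the next theorem shows that convergence of optimal programs does not remove the difficulty. It refers to the class CLS, which equals PPAD $\cap$ PLS.

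**Theorem 4.** *Consider self-starting linear economies without joint production, with $m$ goods, $O(m)$ activities and resources, and coefficients bounded in terms of $\alpha$.*

*(a) For each fixed $\gamma>0$, it is PPAD-hard to find a stock $z$ with $U(z)\ge(1-m^{-\gamma})V(z)$.*

*(b) It is CLS-hard to find an exact invariant stock, even if the stocks of every optimal program are known to converge to an invariant stock.*

*Proof.* (a) Take a game from Lemma A.3, with $n_0$ players. Form disjoint copies of it, with $m$ players in all. Let $z_j$ be the probability that player $j$ uses the first action, and let $D_j(z)$ be the payoff advantage of that action. Then $D$ is affine, and Lemma 6 applies with an absolute constant $L$.

Let $z$ satisfy the stated inequality. It lies in the cube, since $U(z)$ is finite. If $\pi_j$ is the probability on the worse action of player $j$, the regret of that player is $\pi_j|D_j(z)|$. We have
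$$|z_j-\Pi(z+\delta D(z))_j|=\min\{\pi_j,\delta|D_j(z)|\}\ge\delta\,\pi_j|D_j(z)|.$$
By Lemma 6(a) and (c), the sum of all regrets is $O(m^{1-\gamma})$. Some copy therefore has total regret $O(n_0m^{-\gamma})$. For a suitable $m$ polynomial in $n_0$, this is less than the constant $\varepsilon_0$ of Lemma A.3.

(b) Let $D$ be the gradient of a quadratic polynomial. By Lemma 6(a) and (b), the stocks of an optimal program follow projected gradient ascent from the first period on. The matrix of $D$ is symmetric, so its Euclidean norm is at most $L$, and $\delta L<1$. By Lemma A.4(b), the stocks converge to a fixed point of the iteration. That point is invariant by Lemma 6(b). Conversely, by Lemma 6(c), every invariant stock is a Kuhn–Tucker point of the polynomial on the cube. Now apply Lemma A.4(a). ∎

We do not know whether part (a) holds with a constant in place of $m^{-\gamma}$.

**7. Curvature and Newton's Method.** We conclude by determining how much curvature makes the problem easy.

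**Definition 4.** A *quadratic economy on a box* has activities $x=(a,y)\in[0,1]^{2m}$, with $Ax=a$ and $Bx=y$. Its utility is a strictly concave quadratic satisfying $\nabla_av>0>\nabla_yv$ on the box. Its *condition number* is the ratio of the largest to the smallest eigenvalue of $-\nabla^2v$.

The sign conditions say that capital is useful and saving is costly. Put
$$\kappa_\alpha=\left(\frac{1+\alpha+\sqrt{2+2\alpha^2}}{1-\alpha}\right)^2.$$

**Theorem 5.** *Fix $\kappa\ge1$. For quadratic economies on a box with condition number at most $\kappa$, problem (1) is solvable in polynomial time if $\kappa\le\kappa_\alpha$. It is PPAD-complete if $\kappa>\kappa_\alpha$.*

*Proof.* In a solution of (1), $q_j=0$ would force $a_j=1$ and $y_j=0$, which is infeasible. Hence $q>0$ and $a=y=:z$. The remaining conditions say that $\nabla_av-q$ and $\nabla_yv+\alpha q$ are normal to the cube at $z$. They imply
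$$0\in F(z)+N_{[0,1]^m}(z),\qquad F(z)=-(\alpha\nabla_av+\nabla_yv)(z,z).\tag{15}$$
Conversely, a solution of (15) gives one of (1) with $q=\nabla_av(z,z)$. Since $F$ is affine, Lemma A.1 places the problem in PPAD.

Let $\chi=(1+\alpha)/\sqrt{2+2\alpha^2}$, the cosine of the angle between $(1,1)$ and $(\alpha,1)$. Then $\kappa_\alpha=(1+\chi)/(1-\chi)$.

Suppose the eigenvalues of $Q=-\nabla^2v$ lie in $[\lambda,\kappa\lambda]$. Then $Q$ differs from $\frac12\lambda(\kappa+1)I$ by a matrix of Euclidean norm at most $\frac12\lambda(\kappa-1)$. For $d\in\mathbb R^m$ it follows that
$$d\cdot F'd=(\alpha d,d)\cdot Q(d,d)\ge\frac\lambda2\big[(\kappa+1)\chi-(\kappa-1)\big]\,\|(\alpha d,d)\|_2\,\|(d,d)\|_2.\tag{16}$$
If $\kappa\le\kappa_\alpha$, this is nonnegative. With multipliers for $z\le\mathbf 1$, problem (15) is then a monotone linear complementarity problem, and Lemma A.2(b) applies.

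Now let $\kappa>\kappa_\alpha$. Let $S$ be the reflection of the plane that interchanges the directions of $(1,1)$ and $(\alpha,1)$. The positive definite matrix $Q_0=I-\chi S$ has condition number $\kappa_\alpha$ and satisfies
$$(\alpha,1)\cdot Q_0(1,1)=0.$$
This is a linear equation in $Q_0$ with rational coefficients. We may therefore replace $Q_0$ by a nearby rational symmetric solution with condition number less than $\kappa$.

Let $D$ be the affine map of a game, as in the proof of Theorem 4(a), and put
$$v(a,y)=-\tfrac12\sum_j(a_j,y_j)\cdot Q_0(a_j,y_j)+\varepsilon\,D(a)\cdot(y-a)+M\sum_j(a_j-\alpha y_j).$$
A small constant $\varepsilon>0$ keeps $v$ strictly concave with condition number at most $\kappa$. A large constant $M$ gives the required signs. The first and last sums contribute nothing to $F$, so $F=-\varepsilon(1-\alpha)D$. The solutions of (15) are exactly the Nash equilibria of the game, and Lemma A.3 completes the proof. ∎

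These results bear directly on the method of [13]. Estimate (16) is pointwise. For a twice continuously differentiable utility on the box with the same sign conditions, it shows that $F'(z)$ is positive definite wherever $-\nabla^2v(z,z)$ is positive definite with condition number below $\kappa_\alpha$. The linearization of (15) at such a point has a unique, strongly regular solution, and is a monotone problem.

On the other hand, for linear or quadratic utility, (1) is its own linearization. In every hard case of Theorems 1 and 5, computing a single Newton step from an arbitrary starting point is therefore PPAD-complete.

## APPENDIX A

### RESULTS FROM THE LITERATURE

**Lemma A.1** (Etessami and Yannakakis [9]; Mehta [15]). *A map $G:[0,1]^m\to[0,1]^m$ given by a linear circuit has a rational fixed point of polynomial size, and finding one is in PPAD. The problem is PPAD-hard already for $m=2$.*

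**Lemma A.2.** *(a)* (See [7].) *A square matrix with nonpositive off-diagonal entries which maps some positive vector to a positive vector has a nonnegative inverse.*

*(b)* (Kojima, Mizuno and Yoshise [14].) *A solvable linear complementarity problem with rational data, whose matrix $M$ satisfies $d\cdot Md\ge0$ for all $d$, can be solved exactly in polynomial time.*

**Lemma A.3** (Rubinstein [18]). *There is a constant $\varepsilon_0>0$ for which the following problem is PPAD-hard. Given a polymatrix game of degree at most three, with two actions per player and payoffs in $[0,1]$, find mixed strategies from which no player can gain more than $\varepsilon_0$ by deviating.*

**Lemma A.4.** *(a)* (Fearnley, Goldberg, Hollender and Savani [10].) *Finding a Kuhn–Tucker point of a rational quadratic polynomial on $[0,1]^m$ is CLS-complete.*

*(b)* (Attouch, Bolte and Svaiter [4].) *Projected gradient iterates for a quadratic polynomial on $[0,1]^m$ converge from every starting point, provided the step is a positive constant whose product with the Euclidean norm of the Hessian is less than $1$.*

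## REFERENCES

1. B. Adsul, J. Garg, R. Mehta, M. Sohoni and B. von Stengel, Fast algorithms for rank-1 bimatrix games, *Operations Research* 69 (2021), 613–631.
2. I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm and J. Yan, On the computational complexity of performative prediction, *ICML*, 2026.
3. I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm and B. H. Zhang, Normal-form correlation in Markov games, arXiv:2610.03621, 2026.
4. H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Mathematical Programming* 137 (2013), 91–129.
5. M. Boldrin and L. Montrucchio, On the indeterminacy of capital accumulation paths, *J. Economic Theory* 40 (1986), 26–39.
6. D. Cass and K. Shell, The structure and stability of competitive dynamical systems, *J. Economic Theory* 12 (1976), 31–70.
7. R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.
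8. G. B. Dantzig and A. S. Manne, A complementarity algorithm for an optimal capital path with invariant proportions, *J. Economic Theory* 9 (1974), 312–323.
9. K. Etessami and M. Yannakakis, On the complexity of Nash equilibria and other fixed points, *SIAM J. Computing* 39 (2010), 2531–2597.
10. J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani, The complexity of computing KKT solutions of quadratic programs, *STOC*, 2024.
11. J. Garg and V. V. Vazirani, On computability of equilibria in markets with production, *SODA*, 2014.
12. T. Hansen and T. C. Koopmans, On the definition and computation of a capital stock invariant under optimization, *J. Economic Theory* 5 (1972), 487–523.
13. N. H. Josephy, Newton's method for generalized equations, Mathematics Research Center report, University of Wisconsin–Madison, 1979.
14. M. Kojima, S. Mizuno and A. Yoshise, A polynomial-time algorithm for a class of linear complementarity problems, *Mathematical Programming* 44 (1989), 1–26.
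15. R. Mehta, Constant rank two-player games are PPAD-hard, *SIAM J. Computing* 47 (2018), 1858–1887; arXiv:1402.3350.
16. J. A. Mirrlees, The dynamic nonsubstitution theorem, *Review of Economic Studies* 36 (1969), 67–76.
17. R. T. Rockafellar, Saddle points of Hamiltonian systems in convex Lagrange problems having a nonzero discount rate, *J. Economic Theory* 12 (1976), 71–113.
18. A. Rubinstein, Inapproximability of Nash equilibrium, *SIAM J. Computing* 47 (2018), 917–959.
19. A. F. Veinott, Jr., Extreme points of Leontief substitution systems, *Linear Algebra and its Applications* 1 (1968), 181–194.
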